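\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{On frictionless revolute manipulators with moving mass in the end-effectors: From small internal motion to simultaneous controllability at almost all postures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In the generalized robotics equation of Kaufmann and Reger, mass moves inside the bodies of a robot along a prescribed course and is treated as a parasitic effect to be bounded. We ask what such motion can still accomplish when the bounds are arbitrarily tight. Consider an unactuated, frictionless serial arm with at least two joints, all revolute, in which no two consecutive axes coincide. Let one small ball move in its end-effector along an explicitly given screw. For every such arm, all physically consistent inertial parameters and every $k$, a single open-loop motion of the ball takes $k$ given initial states to $k$ given target states. Its displacement, velocity and acceleration can be arbitrarily small; we do not bound its duration. There are two provisos: the initial and final $k$-tuples of postures must avoid a closed null set, and the angular momenta about the base axis must match if gravity is absent or parallel to that axis. The result extends to $k$ different robots, and to branched robots with one ball per end-effector. Examples show that neither the null set nor the condition on the axes can be dropped. No genericity of geometry or masses is needed, because we derive the Lie rank condition from the topology of the configuration torus.

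\section{Introduction}
Kaufmann and Reger \cite{KR} describe an open kinematic chain whose bodies contain moving mass by the generalized robotics equation
\begin{align}\label{GRE}
M(q,\Theta)\ddot q+\big(C(q,\dot q,\Theta)+M(q,\dot\Theta)+H(q,\Psi)\big)\dot q+G(q,\Theta)=\tau+w-J(q)^\top\mathcal Q(q)^\top\dot\Psi .
\end{align}
Here $\Theta$ stacks the inertial parameters $\Phi_l$ of the bodies, and $\Psi$ stacks the linear and angular momenta $\psi_l$ of the mass that moves relative to them. The terms with $\Psi$ are absent from the earlier model \cite{Pagilla}. With robustness tests in mind, \cite{KR} bounds the mass matrix under uniform physical consistency and upper boundedness of $\Theta$, and bounds the additional terms by means of $\dot\Theta$, $\Psi$ and $\dot\Psi$.

These estimates concern one instant at a time. We are interested in the accumulated effect. In \eqref{GRE}, the internal motion is an external process that does not react to the robot. Hence, for $\tau=w=0$, a temporary internal motion that leaves every particle where it started defines a map from the state space of the rigid robot to itself. This suggests a question:
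\begin{quote}
\emph{If mass moves only in the end-effectors, and $\Theta-\Theta(0)$, $\dot\Theta$, $\Psi$ and $\dot\Psi$ are arbitrarily small, how freely can the values of this map be prescribed?}
\end{quote}
One might expect severe restrictions. A long chain can move in many ways while its end-effector stands still. Moreover, real robots have parallel axes, intersecting axes and balanced links, and such special features often produce conserved quantities.

The closest results we know concern other situations. A single base body can be controlled by wheels or by actuated changes of shape \cite{Crouch,Montgomery,Shen}, and moving constraints can stabilize a mechanical system \cite{Bressan}. For chains of arbitrary length, there are controllability criteria for the linearized chain pendulum on a cart \cite{Lee} and for planar arms with one passive joint \cite{Chen}. Finitely many states can be steered by a common input if the control vector fields are generic \cite{AS}, but this says nothing about a given mechanism. To our knowledge, the question above has not been treated.

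\subsection{Contribution and outline}
Section~\ref{sec:model} introduces the internal motion and states the answer, Theorem~\ref{thm:main}. It covers any finite collection of frictionless revolute robots with at least two bodies each and without consecutive coincident axes, for all physically consistent inertial parameters. Outside a null set of postures, the angular momenta about vertical base axes are the only obstruction to steering all robots at once. For serial arms, one scalar signal suffices, regardless of the number of arms and joints.

Section~\ref{sec:structure} contains the main idea. We construct a posture in which the moving mass is decoupled from every joint, and in which this decoupling is nondegenerate. We then show that, on a torus, the existence of such a posture forces a certain family of gradients to have full rank almost everywhere. This replaces the computation of Lie brackets whose length grows with the number of joints. Section~\ref{sec:control} proves the theorem, draws consequences for robustness and shows that the restrictions are needed. Section~\ref{sec:conclusion} concludes and credits the methods we build on.

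\subsection{Notation}
We write $\T^n=\R^n/2\pi\mathbb Z^n$, and $\mathrm I_p$ for the identity matrix. Analytic means real-analytic. We often use that the zero set of a nonzero analytic function on a connected manifold is closed and null. As in \cite{KR}, $f(\Phi)$ is the $4\times4$ pseudo-inertia matrix, and $\Phi$ is physically consistent if and only if $f(\Phi)\succ0$ \cite{Wensing,KR}. For a function $h$ of $(q,p)$ and possibly further parameters, let
\[
X_h=\sum_j\Big(\frac{\partial h}{\partial p_j}\partial_{q_j}-\frac{\partial h}{\partial q_j}\partial_{p_j}\Big),\qquad \{h,h'\}=\nabla_qh^\top\nabla_ph'-\nabla_ph^\top\nabla_qh',
\]
so that $[X_h,X_{h'}]=-X_{\{h,h'\}}$.

\section{Robots with a screw in each end-effector}\label{sec:model}

\paragraph{Kinematics}
We consider $n$ bodies. The revolute joint $j$, with unrestricted angle $q_j$, attaches body $j$ to its parent, which is another body or the ground. The bodies form $k\ge1$ trees, called \emph{robots}, each attached to the ground by one \emph{base joint}. Let $\mathcal B$ be the set of base joints. We call $q\in\T^n$ the \emph{posture} and $x=(q_j)_{j\notin\mathcal B}\in\T^d$, $d=n-k$, the \emph{shape}. An \emph{end-effector} is a body without children, and its \emph{path} is the sequence of joints leading to it from the ground. A base joint is \emph{upright} if its axis is parallel to the constant gravitational field $g$, or if $g=0$.

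\begin{assumption}\label{as:kin}
Every robot has at least two bodies, and no two consecutive joints of a path have the same axis.
\end{assumption}

Parallel axes and intersecting axes are allowed.

\paragraph{Model}
Each body $l$ has a rigid part with constant, physically consistent parameters $\Phi_l^0$. Each end-effector $l$ also carries a homogeneous ball with mass $\mu_l>0$ and central moment of inertia $\iota_l>0$. The rest position of its center is arbitrary, and we take it as the origin of the body-fixed frame. The ball moves like a screw with unit direction $b_l$ and pitch $\lambda_l$: when it has turned about $b_l$ by the angle $\alpha$, its center is at $\lambda_l\alpha b_l$. We put $\kappa_l=\mu_l\lambda_l/\iota_l$.

The angles are read from a prescribed signal $s(t)\in\R^K$, with ball $l$ using the component $s_{\chi(l)}$. Every component is used, and different balls of the same robot use different components. \emph{Balls of different robots may share a component.} In particular, $K=1$ is possible for any number of serial arms.

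In the model of \cite{KR}, the ball is the mobile portion of the mass density. With $i=\chi(l)$, we have
\begin{align}\label{ball}
f(\Phi_l)=f(\Phi_l^0)+\mu_l\begin{pmatrix}\lambda_ls_ib_l\\1\end{pmatrix}\begin{pmatrix}\lambda_ls_ib_l\\1\end{pmatrix}^{\!\top}+\frac{\iota_l}{2}\begin{pmatrix}\mathrm I_3&0\\0&0\end{pmatrix},\qquad
\psi_l=\iota_l\dot s_i\begin{pmatrix}\kappa_lb_l\\ b_l\end{pmatrix}.
\end{align}
Thus no mass is added or removed, and the parameters are uniformly physically consistent. Since positive definiteness is an open condition, any physically consistent parameter vector of an end-effector has the form \eqref{ball} at $s=0$ if the ball is small and light enough.

For a joint $j$ on the path of $l$, let $e_j$ be the unit direction of its axis and $r_j$ a material point on that axis, both expressed in the frame of $l$. Let $\varrho_l>0$ bound all these $\|r_j\|$ over all postures. Let $\varsigma_l$ be the smallest sine of the angle between consecutive nonparallel axes of the path, with $\varsigma_l=1$ if there are none.

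\begin{assumption}\label{as:screw}
For every end-effector $l$,
\[
0<\kappa_l\le\frac{\varsigma_l}{4\varrho_l}\qquad\text{and}\qquad b_l^\top(e_l+\kappa_l\,r_l\times e_l)=0 .
\]
\end{assumption}

This does not restrict the robot. The first condition asks for a small pitch. The second asks that $b_l$ be perpendicular to one constant vector.

\paragraph{Lagrange formalism}
For $\tau=w=0$, equation \eqref{GRE} is the Lagrange equation of
\begin{align}\label{Lag}
L=\tfrac12\dot q^\top M(q,s)\dot q+\dot q^\top A(q)\dot s-U(q,s),\qquad A(q)\dot s=J(q)^\top\mathcal Q(q)^\top\Psi,
\end{align}
see \cite[Section~3]{KR}. The matrix $\mathcal QJ$ maps $\dot q$ to the linear and angular velocities of the bodies in their own frames. A joint $j$ on the path of $l$ contributes $(r_j\times e_j,e_j)\dot q_j$ to those of $l$. Hence the $i$th column of $A$ is
\begin{align}\label{colA}
A_i=\sum_{l:\,\chi(l)=i}a^l,\qquad
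a^l_j=\begin{cases}\iota_l\,b_l^\top(e_j+\kappa_l\,r_j\times e_j)&\text{if $j$ is on the path of $l$,}\\0&\text{otherwise.}\end{cases}
\end{align}
The functions $M$, $A$, $U$ are analytic on $\T^n\times\R^K$. As polynomials in $s$, $M$ has degree at most two and $U$ has degree at most one. The matrices $M$ and $A$ do not depend on the base angles. Further, $M$ is block diagonal with one block per robot, and $U$ is a sum over the robots.

The matrix $\mathcal QJ$ is injective, because all joints stand still if all bodies do. By compactness of $\T^n$ and \cite[Theorem~2]{KR}, the rigid parts alone give a uniformly positive definite mass matrix. The balls add a positive semidefinite term. So there is $\alpha_1>0$ with
\begin{align}\label{lower}
M(q,s)\succeq\alpha_1\mathrm I_n\qquad\text{for all }(q,s)\in\T^n\times\R^K .
\end{align}
The momentum is $p=M\dot q+A\dot s$. If the base joint $\beta$ is upright, then $L$ does not depend on $q_\beta$, and the angular momentum $p_\beta$ is conserved.

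\begin{definition}
A \emph{stroke} is a piecewise smooth $C^1$ function $s:[0,T]\to\R^K$ with $s=\dot s=0$ at both ends. It is an \emph{$\varepsilon$-stroke} if $\|s\|,\|\dot s\|,\|\ddot s\|\le\varepsilon$ throughout.
\end{definition}

By \eqref{ball}, the quantities $\Theta-\Theta(0)$, $\dot\Theta$, $\Psi$ and $\dot\Psi$ are $O(\varepsilon)$ during an $\varepsilon$-stroke as $\varepsilon\to0$, uniformly in $T$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:kin} and~\ref{as:screw} hold, let the rigid parts be physically consistent, and let $\tau=w=0$. There is a closed null set $E\subset\T^n$, independent of $g$, with the following property. For every $\varepsilon>0$ and all states $(q^0,\dot q^0)$, $(q^1,\dot q^1)$ with $q^0,q^1\notin E$, some $\varepsilon$-stroke steers \eqref{GRE} from the first state to the second if and only if
\begin{align}\label{match}
\big(M(q^0,0)\dot q^0\big)_\beta=\big(M(q^1,0)\dot q^1\big)_\beta\qquad\text{for every upright base joint }\beta .
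\end{align}
\end{theorem}

\section{Structural properties}\label{sec:structure}
The hypotheses of Theorem~\ref{thm:main} are in force from now on, unless stated otherwise.

\subsection{A posture in which the screw is decoupled}

\begin{lemma}\label{lem:blind}
Number the joints on the path of an end-effector $l$ as $1,\dots,N$, starting at the base. Then $a^l$ depends only on $q_2,\dots,q_N$, and there are angles $q_2^*,\dots,q_N^*$ at which
\begin{enumerate}
\item[(i)] $a^l=0$, and $b_l$ is parallel to none of $e_1,\dots,e_N$;
\item[(ii)] $\partial a^l_{j-1}/\partial q_j\ne0$ for $j=2,\dots,N$, and $\partial a^l/\partial(q_2,\dots,q_N)$ is injective.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $l$ and put $\varphi_j=b^\top(e_j+\kappa\,r_j\times e_j)$. This function depends only on $q_{j+1},\dots,q_N$, and
\begin{align}\label{near}
|\varphi_j-b^\top e_j|\le\kappa\varrho\le\varsigma/4 .
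\end{align}
Assumption~\ref{as:screw} gives $\varphi_N=0$. Suppose that $j\ge2$ and that $q_{j+1}^*,\dots,q_N^*$ have been chosen with $\varphi_j=0$. Then $|b^\top e_j|\le\varsigma/4$, and so $\|b\times e_j\|>1/2$. As $q_j$ varies, axis $j-1$ revolves about axis $j$. Therefore $\varphi_{j-1}=c_0+c_1\cos(q_j-c_2)$ with constants $c_0,c_1,c_2$. We show that this function takes both signs.

Suppose that the two axes make an angle $\gamma$ with $\sin\gamma>0$. The extreme values of $b^\top e_{j-1}$ are
\[
\cos\gamma\;b^\top e_j\pm\sin\gamma\,\|b\times e_j\| .
\]
One exceeds $\varsigma/4$ and the other is less than $-\varsigma/4$. By \eqref{near}, $\varphi_{j-1}$ takes both signs.

Suppose instead that $e_{j-1}=\pm e_j$. Since $\varphi_j=0$,
\[
\varphi_{j-1}=\pm\kappa\,b^\top\big((r_{j-1}-r_j)\times e_j\big).
\]
The axes are distinct, so $(r_{j-1}-r_j)\times e_j$ traverses a circle of positive radius about the origin of the plane $e_j^\perp$. Since $\kappa>0$ and $b\times e_j\ne0$, both signs occur again.

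In either case $|c_0|<|c_1|$, so $\varphi_{j-1}$ has a simple zero $q_j^*$. Induction and \eqref{near} give (i). The matrix $\partial(\varphi_1,\dots,\varphi_{N-1})/\partial(q_2,\dots,q_N)$ is triangular with nonzero diagonal, which gives (ii).
\end{proof}

\subsection{From the decoupled posture to full rank}
The next lemma does not refer to robots.

\begin{lemma}\label{lem:torus}
Let $P(x)$ be an analytic, symmetric, positive definite $d\times d$ matrix on $\T^d$. Let $\mathcal V$ be a real vector space of analytic functions on $\T^d$ that is closed under the product
\begin{align}\label{product}
(V,W)\mapsto\nabla V^\top P\,\nabla W .
\end{align}
Suppose that $\{1,\dots,d\}$ is covered by index sets $I$ with the following property: for some $V\in\mathcal V$ and some $x_I^*$, at every point of the subtorus $\{x_I=x_I^*\}$ the gradient $\nabla V$ vanishes and $\partial^2V/\partial x_I^2$ is invertible. Then $\{\nabla V(x):V\in\mathcal V\}=\R^d$ for all $x$ outside a closed null set.
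\end{lemma}

The proof is given in the Appendix. If the rank were deficient, the gradients of the distances to all lifts of the subtori would lie in the same deficient subspaces. From these distances one can build a locally Lipschitz map onto $\R^d$, whose Jacobian would then vanish almost everywhere.

\begin{remark}
The topology matters. On the round two-sphere, the polynomials in the height function are closed under \eqref{product}, and the height has a nondegenerate minimum. Yet their gradients span at most a line at each point.
\end{remark}

We apply the lemma with the principal submatrix $P(x,s)$ of $M^{-1}$ that belongs to the shape variables. From now on, $\mathcal V$ is the smallest vector space of functions of $(x,s)$ that contains
\[
V_i=A_i^\top M^{-1}A_i,\qquad i=1,\dots,K,
\]
and is closed under \eqref{product}, with gradients taken in $x$.

\begin{definition}
A pair $(x,s)$ is \emph{good} if $\{\nabla_xV(x,s):V\in\mathcal V\}=\R^d$. The set $E$ consists of the postures whose shape $x$ is such that $(x,0)$ is not good.
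\end{definition}

\begin{lemma}\label{lem:good}
The good pairs form an open dense set, and $E$ is closed and null.
\end{lemma}

\begin{proof}
Goodness is an open condition. Fix $s$ and $i$. The end-effectors with $\chi(l)=i$ belong to different robots, so their paths are disjoint. Let $I$ consist of the joints of these paths other than the base joints, and let $x_I^*$ collect the angles from Lemma~\ref{lem:blind}. On $\{x_I=x_I^*\}$ we have $A_i=0$, and $\partial A_i/\partial x_I$ is injective. Hence, on this subtorus,
\[
\nabla_xV_i=0,\qquad \frac{\partial^2V_i}{\partial x_I^2}=2\Big(\frac{\partial A_i}{\partial x_I}\Big)^{\!\top}M^{-1}\frac{\partial A_i}{\partial x_I}\succ0 .
\]
Every joint lies on some path, so these sets $I$ cover all shape variables. By Lemma~\ref{lem:torus}, for each $s$ the pair $(x,s)$ is good for almost all $x$.
\end{proof}

\subsection{Coupling to the base joints}
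For each base joint $\beta$, fix an end-effector $l$ of its robot. With $i=\chi(l)$ and with $j$ the second joint on the path of $l$, define
\begin{align}\label{curv}
\Omega_\beta(x,s)=\frac{\partial}{\partial s_i}\frac{M_{\beta j}}{M_{\beta\beta}}-\frac{\partial}{\partial q_j}\frac{A_{\beta i}}{M_{\beta\beta}} .
\end{align}

\begin{lemma}\label{lem:base}
The function $\Omega_\beta$ is not identically zero. If $\beta$ is not upright, then $\partial^2U/\partial q_\beta^2$ is not identically zero either.
\end{lemma}

\begin{proof}
Fix a shape in which the path of $l$ has the angles from Lemma~\ref{lem:blind}. Let $s_i$ run through $\R$, with the other components of $s$ zero. No other ball of this robot uses $s_i$, so $A_{\beta i}=a^l_\beta$. At this shape $a^l_\beta=0$, and therefore
\[
\frac{\partial}{\partial q_j}\frac{A_{\beta i}}{M_{\beta\beta}}=\frac1{M_{\beta\beta}}\frac{\partial a^l_\beta}{\partial q_j}.
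\]
By Lemma~\ref{lem:blind}(ii), this has the same nonzero sign for all $s_i$. If $\Omega_\beta\equiv0$, then $M_{\beta j}/M_{\beta\beta}$ is strictly monotone in $s_i\in\R$. However, the numerator has degree at most two in $s_i$, and the coefficient of $s_i^2$ in the denominator is $\mu_l\lambda_l^2\|e_\beta\times b_l\|^2>0$. So the quotient has the same finite limit at $+\infty$ and $-\infty$, a contradiction.

For the second claim, let $\mathcal R_l(q)$ be the orientation of body $l$. Up to sign, the only term of $\partial U/\partial s_i$ that depends on $q_\beta$ is $\mu_l\lambda_l\,g^\top\mathcal R_lb_l$. At the chosen shape, neither $g$ nor $\mathcal R_lb_l$ is parallel to the base axis. This term is therefore a constant plus a nonzero sinusoid in $q_\beta$, and its second derivative does not vanish identically.
\end{proof}

Large values of $s$ serve here only to show that an analytic function is nonzero. The strokes never visit them.

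\section{Simultaneous controllability}\label{sec:control}
We use two classical facts about analytic vector fields.
\begin{enumerate}
\item[(F1)] The \emph{orbit} of a point under a family of fields is the set reached by concatenating their flows in both time directions. It is a connected immersed submanifold. Its tangent space at each of its points is the value there of the Lie algebra generated by the family \cite{Nagano,Sussmann}.
\item[(F2)] Let $Z_0,\dots,Z_K$ generate a Lie algebra of full rank at every point of a connected manifold. Suppose that all fields $Z_0+\sum_iv_iZ_i$, $v\in\R^K$, are complete and that the recurrent (Poisson stable) points of $Z_0$ are dense. Then, for every $\delta>0$, the system $\dot z=Z_0+\sum_iv_iZ_i$ can be steered between any two points by a piecewise constant input with $\|v\|\le\delta$; see \cite{Bonnard} and \cite[Chapter~4]{Jurdjevic}.
\end{enumerate}

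\subsection{The Lie rank condition}
Put $u=\dot s$. Fix the values of $p_\beta$ for the upright base joints, and let $\mathcal X$ be the manifold of all $(q,p,s,u)$ with these values. On $\mathcal X$, the dynamics of \eqref{Lag} are
\begin{align}\label{sys}
\dot z=D+\sum_i\ddot s_i\,\partial_{u_i},\qquad D=X_{\mathcal H}+\sum_iu_i\partial_{s_i},\qquad
\mathcal H=\tfrac12(p-Au)^\top M^{-1}(p-Au)+U .
\end{align}
Let $\mathcal M$ consist of all finite combinations, with smooth coefficients, of the fields $D,\partial_{u_1},\dots,\partial_{u_K}$ and their iterated brackets. It is closed under brackets, and its value $\mathcal M(z)$ at a point $z$ equals that of the generated Lie algebra. Call $z$ \emph{regular} if $\mathcal M(z)=T_z\mathcal X$. The regular points form an open set, which by (F1) is a union of orbits.

\begin{lemma}\label{lem:rank}
Every point of $\mathcal X$ at which $(x,s)$ is good is regular.
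\end{lemma}

\begin{proof}
\emph{Step 1: fields in $\mathcal M$.} The field $D$ is a quadratic polynomial in $u$, and bracketing with $\partial_{u_i}$ differentiates it. So its coefficients of degree two, one and zero lie in $\mathcal M$. Up to constant factors, these include
\[
X_{V_i},\qquad Y_i=\partial_{s_i}-X_{p^\top M^{-1}A_i},\qquad X_{\mathcal H_0},\qquad\text{where }\mathcal H_0=\tfrac12p^\top M^{-1}p+U .
\]
For functions $V,W$ of $(x,s)$,
\[
\{V,\mathcal H_0\}=\nabla_qV^\top M^{-1}p,\qquad \{W,\{V,\mathcal H_0\}\}=\nabla_xW^\top P\,\nabla_xV .
\]
Hence $X_V$ and $Y_V=X_{\{V,\mathcal H_0\}}$ lie in $\mathcal M$ for all $V\in\mathcal V$.

Let $\Delta$ be the distribution on $\mathcal X$ given by $\mathrm dp_\beta=0$ for all $\beta\in\mathcal B$. Since $M$, $A$ and $V$ do not depend on the base angles, the fields $\partial_{u_i}$, $X_V$, $Y_i$, $Y_V$ and their brackets are sections of $\Delta$. Over a good pair, the fields $X_V$ span all directions $\partial_{p_j}$ with $j\notin\mathcal B$.

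\emph{Step 2: the directions in $(q,s)$.} The fields $Y_i$ and $Y_V$ project to the fields
\[
\partial_{s_i}-(M^{-1}A_i)^\top\partial_q\qquad\text{and}\qquad(M^{-1}\nabla_qV)^\top\partial_q
\]
on $(q,s)$-space. These are annihilated by the $k$ independent forms $(M\,\mathrm dq+A\,\mathrm ds)_\beta$, $\beta\in\mathcal B$. Over good pairs they span a space of dimension $K+d$, which is thus the whole common kernel of these forms. Since $M_{\beta\beta'}=0$ for distinct base joints, this kernel projects isomorphically onto the $(x,s)$-directions. With $i$ and $j$ as in \eqref{curv}, it contains the fields
\[
\partial_{q_j}-\frac{M_{\beta j}}{M_{\beta\beta}}\partial_{q_\beta}\qquad\text{and}\qquad\partial_{s_i}-\sum_{\beta'\in\mathcal B}\frac{A_{\beta'i}}{M_{\beta'\beta'}}\partial_{q_{\beta'}} .
\]
Their bracket is $\Omega_\beta\,\partial_{q_\beta}$, because the terms with $\beta'\ne\beta$ do not depend on $q_j$.

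Let $\mathcal O$ be the set of good pairs at which all $\Omega_\beta$ are nonzero. It is open and dense by Lemmas~\ref{lem:good} and~\ref{lem:base}. Over $\mathcal O$, the projections of $Y_i$, $Y_V$ and their brackets span all $(q,s)$-directions. Together with Step~1, this shows that sections of $\Delta$ belonging to $\mathcal M$ span $\Delta$ over $\mathcal O$.

\emph{Step 3: the remaining momenta.} By Step~2, the field $\partial_{q_\beta}$ agrees, near any point $z$ over $\mathcal O$, with an element of $\mathcal M$. Hence $\mathcal M(z)$ contains the value of
\[
[\partial_{q_\beta},X_{\mathcal H_0}]=X_{\partial U/\partial q_\beta}\equiv-\frac{\partial^2U}{\partial q_\beta^2}\,\partial_{p_\beta}\pmod\Delta ,
\]
where we used that $U$ is a sum over the robots. So $z$ is regular if $(x,s)\in\mathcal O$ and $\partial^2U/\partial q_\beta^2\ne0$ for all base joints that are not upright. By Lemma~\ref{lem:base}, these conditions define an open dense set $\mathcal O'$ in $(q,s)$-space.

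\emph{Step 4: all good pairs.} Let $z$ lie over a good pair. By (F1) and Step~2, the projection of its orbit to $(x,s)$-space is a submersion at $z$. So the orbit contains a point over $\mathcal O$. At that point, the projection to $(q,s)$-space is a submersion, so the orbit contains a point over $\mathcal O'$. That point is regular, and hence so is $z$.
\end{proof}

The set $E$ may separate $\T^n$. The next lemma shows that it can be crossed. Let $\mathcal X_0\subset\mathcal X$ be the slice $s=u=0$.

\begin{lemma}\label{lem:path}
Any two points of $\mathcal X_0$ with postures outside $E$ are joined by a path of regular points in $\mathcal X_0$.
\end{lemma}

\begin{proof}
We first find a regular point of $\mathcal X_0$ over an arbitrary posture $q$. The flow of $D$ preserves $\mathcal X_0$. Fix $q$ and the base momenta, and regard the shape at time $t$ as a function of the other $d$ initial momenta. Its derivative at zero is $tP(x,0)+O(t^2)$, which is invertible for small $t>0$. Its image thus contains an open set, and so it contains a shape that is good at $s=0$. By Lemma~\ref{lem:rank}, the corresponding trajectory consists of regular points. Let $(q,p)$ be its initial point.

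Choose a connected open neighborhood $O_q$ of $q$ such that $O_q\times\{p\}$ is regular. The fiber of $\mathcal X_0$ over a posture outside $E$ is an affine space of regular points. Therefore all fibers over $O_q\setminus E$ lie in one path component $\mathcal C_q$ of the regular part of $\mathcal X_0$. If $O_q$ meets $O_{q'}$, the intersection contains a posture outside $E$, and so $\mathcal C_q=\mathcal C_{q'}$. As $\T^n$ is connected, all $\mathcal C_q$ coincide.
\end{proof}

\subsection{Keeping the stroke small}
To use (F2), we need a recurrent drift along which the stroke stays small. We let $s$ move as though it were attached to a very heavy mass on a stiff spring. This device is fictitious and only serves to generate the function $s(t)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $E$ is closed and null by Lemma~\ref{lem:good}, and its definition does not involve $g$. Condition \eqref{match} is necessary by conservation of $p_\beta$. Suppose that it holds. Then both states lie in one slice $\mathcal X_0$. Join them by a path as in Lemma~\ref{lem:path}, and choose a number $h$ greater than the maximum of $\mathcal H_0$ on this path.

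For large $m$, consider the autonomous Lagrangian
\[
L_m=L+\tfrac m2\big(\|\dot s\|^2-\|s\|^2\big)
\]
with coordinates $(q,s)$. Its equations for $q$ are those of $L$. By \eqref{lower}, the matrix $A^\top M^{-1}A$ is bounded on $\T^n\times\R^K$. Hence $S_m=m\mathrm I_K-A^\top M^{-1}A\succeq\frac m2\mathrm I_K$ for large $m$. The momentum conjugate to $s$ and the energy are
\[
p_s=S_mu+A^\top M^{-1}p,\qquad \mathcal W_m=\mathcal H_0+\tfrac12u^\top S_mu+\tfrac m2\|s\|^2 .
\]
The equation $\dot p_s=-ms+\nabla_sL$ takes the form $S_m\dot u=-ms+R(q,p,s,u)$, where $R$ is analytic and independent of $m$. The dynamics of $L_m$ on $\mathcal X$ are therefore given by
\[
Z_0=D+\gamma_m^\top\partial_u,\qquad\gamma_m=S_m^{-1}(-ms+R).
\]

Let $\mathcal Y=\{\mathcal W_m<h\}\subset\mathcal X$. This set contains the path for every $m$. Since $|U|\le c\,(1+\|s\|)$ for some constant $c$, we have $\|s\|,\|u\|=O(m^{-1/2})$ on $\mathcal Y$. Then $M$, and hence $p$, is bounded on $\mathcal Y$ independently of $m$. It follows that $\gamma_m=O(m^{-1/2})$ there. Fix $m$ so large that
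\begin{align}\label{small}
\|s\|,\ \|u\|,\ \|\gamma_m\|\le\varepsilon/2\qquad\text{on }\mathcal Y .
\end{align}

Put $Z_i=(h-\mathcal W_m)\partial_{u_i}$ for $i=1,\dots,K$. The field $Z_0$ conserves $\mathcal W_m$. So along $Z_0+\sum_iv_iZ_i$, the function $h-\mathcal W_m$ solves a homogeneous linear differential equation and keeps its sign. These fields thus preserve the relatively compact set $\mathcal Y$ and are complete on it. On $\mathcal Y$, the families $\{Z_0,\dots,Z_K\}$ and $\{D,\partial_{u_1},\dots,\partial_{u_K}\}$ are combinations of each other with analytic coefficients, so their Lie algebras have the same values. Let $\mathcal N$ be the component of the regular part of $\mathcal Y$ that contains the path. By (F1), it is preserved by all these fields.

In the coordinates $(q,s,p,p_s)$, the field $Z_0$ is Hamiltonian and hence divergence free. This remains true on $\mathcal X$, which is obtained by fixing coordinates whose time derivatives vanish identically. Since $\mathcal N$ has finite volume, Poincar\'e's recurrence theorem shows that the recurrent points of $Z_0$ are dense in $\mathcal N$.

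Apply (F2) on $\mathcal N$, with $\delta$ so small that $\delta\sup_{\mathcal Y}(h-\mathcal W_m)\le\varepsilon/2$. We obtain a trajectory from the first state to the second. It solves \eqref{sys} with $\ddot s=\gamma_m+(h-\mathcal W_m)v$. By \eqref{small}, its component $s(t)$ is an $\varepsilon$-stroke.
\end{proof}

\begin{remark}\label{rem:wheel}
Suppose that no two consecutive axes are parallel and all base joints are upright. Then Theorem~\ref{thm:main} also holds with $\kappa_l=0$, that is, for balls that only spin. Indeed, positive pitch was used only in the parallel case of Lemma~\ref{lem:blind} and in Lemma~\ref{lem:base}. The second claim of Lemma~\ref{lem:base} is now void, and the first holds because $M_{\beta j}/M_{\beta\beta}$ is constant in $s$ and thus not strictly monotone. In this situation $\Theta$ is constant, and the whole effect is due to the terms with $\Psi$ introduced in \cite{KR}.
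\end{remark}

\subsection{Consequences}
We first answer the question from the introduction.

\begin{corollary}\label{cor:interp}
Let one robot with $n$ joints satisfy the hypotheses of Theorem~\ref{thm:main}. For every $k$, there is a closed null set $E_k\subset(\T^n)^k$ with the following property. Take $k$ initial states and $k$ target states whose two tuples of postures avoid $E_k$. If the base joint is upright, assume that each initial state has the same angular momentum about it as its target. Then, for every $\varepsilon>0$, one and the same $\varepsilon$-stroke takes each initial state to its target.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $k$ copies of the robot that share the signal $s$.
\end{proof}

Next, without dissipation, bounds of the kind studied in \cite[Section~4]{KR} do not bound the motion, even if the excitation dies out.

\begin{corollary}\label{cor:dense}
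Under the hypotheses of Theorem~\ref{thm:main}, fix the momenta of the upright base joints and $\varepsilon>0$. There is a signal $s:[0,\infty)\to\R^K$ such that $s$, $\dot s$, $\ddot s$ are bounded by $\varepsilon$ and tend to zero, while $(q(t),p(t))$ is dense in $\mathcal X_0$ for all initial states in a dense $G_\delta$ subset of $\mathcal X_0$. For these states, $\dot q$ is unbounded.
\end{corollary}

\begin{proof}
The skew-symmetry properties in \cite[Section~4]{KR} give
\[
\tfrac{\mathrm d}{\mathrm dt}\tfrac12\dot q^\top M\dot q=-\tfrac12\dot q^\top M(q,\dot\Theta)\dot q-\dot q^\top\big(G+J^\top\mathcal Q^\top\dot\Psi\big).
\]
By \eqref{lower} and Gronwall's inequality, no solution escapes during a stroke, in either time direction. So each stroke induces a homeomorphism of $\mathcal X_0$.

Enumerate all pairs $(O_\nu,O_\nu')$, $\nu\ge1$, of nonempty sets from a countable basis of $\mathcal X_0$. At stage $\nu$, first wait with $s=0$ for one unit of time. The image of $O_\nu$ under the signal constructed so far is open, so it contains a state with posture outside $E$. Append an $(\varepsilon/\nu)$-stroke that takes this state into $O'_\nu$. For every basis set $O'$, the initial states whose solution lies in $O'$ at the end of some stage now form an open dense set. Baire's theorem gives the first claim. Since $d\ge1$, the momentum is unbounded on $\mathcal X_0$, which gives the second.
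\end{proof}

Finally, part of the effect survives friction and PD feedback if the stroke may be fast. Here we regard the angles as real numbers.

\begin{corollary}\label{cor:fast}
In the hypotheses of Theorem~\ref{thm:main}, replace $\tau=w=0$ by $\|\tau+w\|\le c\,(1+\|q\|+\|\dot q\|)$ with a given constant $c$. Let $q^0\notin E$, let $q^1$ be arbitrary, and let $\varepsilon>0$. There is a stroke with $\|s\|\le\varepsilon$ and duration at most $\varepsilon$ at whose end every solution starting at rest in $q^0$ has a posture within $\varepsilon$ of $q^1$, modulo $2\pi$. No smallness of $\dot s$, $\ddot s$ or the final velocity is claimed.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} with $g=0$, some $\varepsilon$-stroke $\bar s$ moves the unforced, weightless system from rest in $q^0$ to rest within $\varepsilon/2$ of $q^1$. Let $\bar q$ be that motion. Use $s(t)=\bar s(\omega t)$ with large $\omega$, and put $\tilde q(t)=q(t/\omega)$. All terms of \eqref{GRE} except $G$, $\tau$ and $w$ scale with $\omega^2$. Hence $\tilde q$ solves the equation of $\bar q$ with the additional force $\omega^{-2}(\tau+w-G)$. This force is $O(\omega^{-1})$ as long as $(\tilde q,\dot{\tilde q})$ stays within distance one of $(\bar q,\dot{\bar q})$. By Gronwall's inequality, the two states differ by $O(\omega^{-1})$ during the whole stroke.
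\end{proof}

\subsection{Discussion of the restrictions}

\paragraph{Every end-effector needs moving mass}
Let the end-effector $l$ be rigid and rotationally symmetric about its joint axis. Then the Lagrangian does not depend on $q_l$, however mass moves in the other bodies, and $p_l$ is an additional conserved quantity. Thus, under Assumption~\ref{as:kin}, internal motion in a given set of bodies achieves the steering of Theorem~\ref{thm:main} for all physically consistent parameters if and only if that set contains every end-effector.

\paragraph{Assumption~\ref{as:kin} cannot be dropped}
Let joints $j$ and $j+1$ of a serial arm have the same oriented axis, and let body $j$ be rotationally symmetric about it. Adding a constant to $q_j$ and subtracting it from $q_{j+1}$ leaves the Lagrangian unchanged. So $p_j-p_{j+1}$ is conserved under every internal motion in the end-effector. For a robot with a single body, an upright joint and $p=0$, we have $\dot q=-A\dot s/M(s)$ with constant $A$. Every stroke then returns the robot to its initial posture.

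\paragraph{Exceptional postures are unavoidable}
Consider a horizontal planar arm with three joints and the same distance $\ell$ between consecutive axes. Let the centers of mass of bodies $1$ and $2$ lie on their own joint axes, and let their moments of inertia about these axes satisfy $I_2=I_1+m_2\ell^2$. Suitable homogeneous balls have these properties. In the absolute angles $\theta_j=q_1+\dots+q_j$, the two bodies have the kinetic energy $\frac12I_2(\dot\theta_1^2+\dot\theta_2^2)$. The pose of the end-effector depends on $\theta_1,\theta_2$ only through
\[
\ell\,(\cos\theta_1+\cos\theta_2,\ \sin\theta_1+\sin\theta_2).
\]
Hence the Lagrangian is invariant under the exchange of $\theta_1$ and $\theta_2$, for \emph{every} internal motion in the end-effector. By uniqueness of solutions, a state with $q_2=\dot q_2=0$ keeps this property forever. So no richer mechanism in the end-effector can make $E$ empty for all robots.

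\section{Conclusion and related work}\label{sec:conclusion}
For unactuated, frictionless revolute robots under Assumption~\ref{as:kin}, tightening the bounds on internal motion excludes no transfer between states with postures outside $E$. The same holds for finitely many transfers at once, outside $E_k$. The proof gives no estimate of the time needed and does not cover prismatic joints.

Several ingredients are familiar. The quadratic dependence on the rate of a moving constraint is the basis of \cite{Bressan}. The product \eqref{product} corresponds to the symmetric product of gradient fields \cite{LM}. The function $\Omega_\beta$ is a component of the curvature that explains the falling cat \cite{Montgomery}. Controllability through recurrence goes back to \cite{Lobry,Bonnard}, and steering several states through a product system is the approach of \cite{AS}. Lemma~\ref{lem:torus} is inspired by the fact that compact connected Lie groups acting effectively on closed aspherical manifolds have finite isotropy groups \cite{CR}. Related questions for Riemannian foliations are studied in \cite{FGLT}, and the link between the product \eqref{product} and equidistant level sets appears in \cite{MR}. What we believe to be new is the use of this topological rigidity as a Lie rank criterion, together with the decoupled posture that makes it applicable to every robot in our class.

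Corollary~\ref{cor:dense} is related to Fermi acceleration. The unbounded orbits in \cite{GT,Clarke} rely on hyperbolic periodic orbits with transverse connections. We need no such hypothesis, but our signal is designed for the purpose and is not periodic.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:torus}}
Lift all functions to $\R^d$. Let $\mathcal G(x)=\{\nabla V(x):V\in\mathcal V\}$, and let $r$ be the largest dimension of these subspaces. The hypothesis gives $r\ge1$. Choose $W_1,\dots,W_r\in\mathcal V$ whose gradients are independent somewhere. By analyticity, they are independent on an open dense set $O$ with null complement, and there they form a basis of $\mathcal G(x)$. It suffices to show $r=d$. Suppose that $r<d$.

Equip $\R^d$ with the Riemannian metric $P^{-1}$. It is periodic, hence complete and uniformly equivalent to the Euclidean metric. Its geodesics $(x(t),\xi(t))$ are the trajectories of the Hamiltonian $\frac12\xi^\top P(x)\xi$ and are analytic in $t$. Let $\Lambda$ be the set of initial values $(x,\xi)$ for which
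\begin{align}\label{wedge}
\xi(t)\wedge\nabla W_1(x(t))\wedge\dots\wedge\nabla W_r(x(t))=0\qquad\text{for all }t\in\R .
\end{align}
This set is closed, by continuous dependence on initial values.

\emph{Step 1: $(x,\nabla V(x))\in\Lambda$ for all $x\in\R^d$ and $V\in\mathcal V$.}
Since $\Lambda$ is closed and $O$ is dense, we may assume $x\in O$. Complete $y=(W_1,\dots,W_r)$ to local coordinates $(y,z)$, with conjugate momenta $(\eta,\zeta)$. Every element of $\mathcal V$ has zero derivative with respect to $z$, and the condition $\xi\in\mathcal G(x)$ means $\zeta=0$. On $\{\zeta=0\}$, the Hamiltonian equals
\[
\tfrac12\sum_{a,b=1}^r\eta_a\eta_b\,\nabla W_a^\top P\,\nabla W_b .
\]
Its coefficients belong to $\mathcal V$, so it does not depend on $z$. Hence $\dot\zeta=0$ on $\{\zeta=0\}$, and this set is locally invariant. Thus the identity in \eqref{wedge} holds for small $|t|$, and by analyticity for all $t$.

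\emph{Step 2: geodesics normal to the subtori.}
Take $I\neq\emptyset$, $x_I^*$ and $V$ as in the hypothesis. The lifts of the subtorus are the affine subspaces
\[
T_\nu=\{x\in\R^d:x_I=x_I^*+2\pi\nu\},\qquad\nu\in\mathbb Z^I .
\]
Let $x\in T_\nu$, and let $\xi$ have zero entries outside $I$. Since $\nabla V$ vanishes along $T_\nu$, the Hessian $\nabla^2V(x)$ is zero outside its invertible $I\times I$ block. So there is a vector $v$ with
\[
\xi=\nabla^2V(x)\,v=\lim_{\epsilon\to0}\epsilon^{-1}\nabla V(x+\epsilon v).
\]
As $\epsilon^{-1}V\in\mathcal V$, Step~1 and closedness give $(x,\xi)\in\Lambda$. Thus every geodesic that leaves $T_\nu$ orthogonally satisfies \eqref{wedge}.

\emph{Step 3: distance functions.}
Let $\delta_\nu$ be the Riemannian distance to $T_\nu$. It is Lipschitz, hence differentiable almost everywhere. Let $x\in O\setminus T_\nu$ be a point of differentiability, and take a shortest unit-speed geodesic from $T_\nu$ to $x$. It leaves $T_\nu$ orthogonally. Along it, $\delta_\nu$ grows at rate one, which is the largest possible rate. Therefore $\nabla\delta_\nu(x)$ equals the final momentum of this geodesic. By Step~2,
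\begin{align}\label{distgrad}
\nabla\delta_\nu(x)\in\mathcal G(x)\qquad\text{for almost all $x$ and all $\nu$.}
\end{align}

\emph{Step 4: a surjection with null image.}
Choose $R_0$ so large that every point has distance less than $R_0$ from some $T_\nu$, and put $\phi_\nu=\max\{0,R_0-\delta_\nu\}$. For $i\in I$, define
\[
F_i(x)=\frac{\sum_\nu2\pi\nu_i\,\phi_\nu(x)}{\sum_\nu\phi_\nu(x)} .
\]
If $\phi_\nu(x)\ne0$, then $\|x_I-2\pi\nu\|$ is bounded by a constant independent of $x$ and $\nu$. So the sums are locally finite and $F_i(x)-x_i$ is bounded. The denominator is positive, so $F_i$ is locally Lipschitz. Almost everywhere, $\nabla\phi_\nu$ equals $0$ or $-\nabla\delta_\nu$. Hence \eqref{distgrad} gives $\nabla F_i(x)\in\mathcal G(x)$ almost everywhere.

Carry this out for each $i\in\{1,\dots,d\}$, using one index set $I$ that contains $i$. We obtain a locally Lipschitz map $F:\R^d\to\R^d$ whose derivative has rank at most $r<d$ almost everywhere. By the area formula, $F(\R^d)$ is a null set.

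On the other hand, $F(x)-x$ is bounded. For any $y\in\R^d$, the continuous map $x\mapsto y-(F(x)-x)$ therefore sends a large closed ball into itself. By Brouwer's theorem it has a fixed point, at which $F(x)=y$. So $F$ is onto, a contradiction. Hence $r=d$. \qed

\end{document}
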